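# Computational Bounds for Graph Recovery in the Projected Cyclically Monotone Copula Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected cyclically monotone copula assumes that each of $p$ node vectors in $\mathbb R^d$ becomes Gaussian after an optimal transport map acting on an unknown $r$-dimensional subspace. It was proposed to escape the curse of the attribute dimension $d$. We study the cost of recovering its graph for fixed $r$, assuming bi-Lipschitz maps, a well-conditioned latent covariance, bounded degree, and edges of operator norm at least $\theta$.

We show that $O\{(d+\log p)\theta^{-2}+\theta^{-r-2}\}$ observations suffice. However, for small $\theta$ and large $d$, every statistical query algorithm has cost at least $d^{c\log(1/\theta)}$. For $r=1$ we give an algorithm of cost $C_\theta\, d^{C\log^2(1/\theta)}\,\mathrm{poly}(p)$, where $C_\theta$ is not explicit. For $r=1$ the optimal query exponent is therefore polylogarithmic in $1/\theta$, although estimating one transport map to mean squared error $\theta$ has query cost at least $d^{c/\theta}$.

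The algorithm rests on a rigidity theorem. If increasing bi-Lipschitz transforms of three connected, nondegenerate Gaussian variables have standardized Gaussian joint moments up to order $m$, then each transform is within $e^{-c\sqrt m}$ of the identity in $L^2$.

## 1 Introduction

An undirected graphical model records which components of a random vector remain dependent when all the others are held fixed. For Gaussian data the edges are the nonzero entries of the precision matrix, and sparse graphs can be estimated by convex optimization (Meinshausen and Bühlmann, 2006). The copula model of Liu et al. (2009) allows an unknown monotone transformation of each variable. Rank-based estimators show that this flexibility costs almost nothing (Liu et al., 2012; Xue and Zou, 2012).

In a multi-attribute model, each node carries a vector in $\mathbb R^d$ (Kolar et al., 2014). Zhang, Li and Xue (2024) extended the copula approach to this setting by transporting each node vector to a Gaussian. Because their rates deteriorate with $d$, they also proposed the projected cyclically monotone copula (PCMC), in which each node is non-Gaussian only on an $r$-dimensional subspace. Their estimator Gaussianizes every node and then fits a Gaussian graph. Its theory gives the rate $n^{-1/4}$ for $r=1$ and uses the exact solution of a nonconvex max-min problem. The case $r>1$ is left open.

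This raises two questions. Does projection remove the curse of dimensionality once computation is counted? And is it necessary to Gaussianize the nodes in order to learn the graph?

The second step of that estimator appears to depend on the first. An uncorrected nonlinearity of variance $\theta$ acts like measurement error, and can create or cancel an edge of strength $\theta$. It can also be invisible in the first $c/\theta$ moments of its node. Our main finding is that, when $r=1$, a nonlinearity that affects the graph must appear in the *joint* moments by order $C\log^2(1/\theta)$.

Under assumptions (A1)–(A3) below, for small $\theta$ and large $d$, we prove the following. The last three rows omit factors depending only on $p$ and $\theta$.

| Task | Resource | Bound |
|---|---|---|
| Graph, fixed $r$ | observations | at most $C\{(d+\log p)\theta^{-2}+\theta^{-r-2}\}$ |
| Graph, $r=1$ | observations, time, query cost | at most $d^{C\log^2(1/\theta)}$ |
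| Graph, $r\ge1$ | query cost | at least $d^{c\log(1/\theta)}$ |
| One map to mean squared error $\theta$ | query cost | at least $d^{c/\theta}$ |

Projection thus removes the statistical curse but leaves a computational one, at least for statistical query algorithms. For $r=1$, the graph is far cheaper to learn than the maps that define the model.

A single PCMC node is an instance of non-Gaussian component analysis (Blanchard et al., 2006; Vempala and Xiao, 2011) and of the spiked transport model (Niles-Weed and Rigollet, 2022). Diakonikolas et al. (2017) showed that a hidden direction matching $m$ Gaussian moments has query cost $d^{\Omega(m)}$. Our lower bounds use their method, and the last row of the table is a direct application of it. Related hard instances appear in Chen et al. (2022) and Damian et al. (2024). Divol et al. (2022) give statistical rates for spiked transport maps, and the first row adapts their semi-dual argument. Our algorithm uses an identity of Blanchard et al. (2006) and finds directions in rounds, as Diakonikolas et al. (2025) do for multi-index models. These works concern one hidden subspace, possibly with an observed response. Here every node may be distorted, and the new difficulty is to show that distortions at different nodes cannot conceal one another.

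Section 2 sets out the model and the notion of cost. Section 3 states the rigidity theorem. Sections 4 and 5 give the estimator and its guarantees, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Projected Cyclically Monotone Copula Graphical Model

We observe $n$ independent copies of $X=(X_1,\dots,X_p)$, where $X_j\in\mathbb R^d$ and $p\ge3$. In the PCMC model there are matrices $U_j\in\mathbb R^{d\times r}$ with orthonormal columns and maps $T_j:\mathbb R^r\to\mathbb R^r$ such that

$$Z_j=S_j(X_j)=U_jT_j(U_j^{\mathsf T}X_j)+(I-U_jU_j^{\mathsf T})X_j$$

satisfies $Z\sim N(0,\Sigma)$ with $\Sigma_{jj}=I_d$. Nodes $j$ and $k$ are adjacent when the block $\Theta_{jk}$ of $\Theta=\Sigma^{-1}$ is nonzero. Fix $\rho>1$, $\kappa>1$ and $s\ge2$. We assume:

- **(A1)** $T_j$ is the gradient of a $\rho^{-1}$-strongly convex function, is $\rho$-Lipschitz, and satisfies $|T_j(0)|\le1$.
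- **(A2)** The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$.
- **(A3)** Every node has at most $s$ neighbors, and $\|\Theta_{jk}\|\ge\theta$ on every edge.

Matrix norms are operator norms unless marked otherwise. We call this class $\mathcal M_r(\theta)$. Apart from the location bound, (A1) is the regularity assumed by Zhang et al. (2024). Positive constants $c,C,\theta_0,m_0$ depend only on $(\rho,\kappa,s,r)$, while $C_\theta$ may also depend on $\theta$. We always take $\theta\le\theta_0$.

When $r=1$ we write $v_j=U_j$, $z_j=v_j^{\mathsf T}Z_j$, $g_j=T_j^{-1}$ and $\Delta_j=g_j-\mathrm{id}$, so that

$$X_j=Z_j+\Delta_j(z_j)\,v_j.$$

We call such a $g_j$ *admissible*. Admissible functions have slopes in $[\rho^{-1},\rho]$ and form a compact set under locally uniform convergence.

For a node set $B$, the partial covariance is $\Sigma_{jk|B}=\Sigma_{jk}-\Sigma_{jB}\Sigma_{BB}^{-1}\Sigma_{Bk}$.

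### 2.2 Statistical Queries

A statistical query (SQ) algorithm with tolerance $\varepsilon$ adaptively chooses functions $f$ with $|f|\le1$ and receives $Ef(X)$ up to an adversarial error $\varepsilon$ (Kearns, 1998). It must succeed with probability at least $2/3$. We define its *cost* as the larger of $1/\varepsilon$ and the number of queries. The model covers many moment, spectral and gradient methods, and its lower bounds need no complexity assumption.

## 3 Moment Rigidity of the Gaussian Copula

A single variable $g(z)$ can match $m$ standard Gaussian moments while $g$ is at distance $c/\sqrt m$ from the identity; see Section S6. Three connected variables behave very differently.

**Theorem 1.** *There is $c_*>0$ such that the following holds for $m\ge m_0$ and $\tau=e^{-c_*\sqrt m}$. Let $(z_1,z_2,z_3)$ be centered Gaussian with unit variances and covariance eigenvalues in $[\kappa^{-1},\kappa]$. Suppose at least two of its three correlations have absolute value at least $\tau$. Let $x_l=g_l(z_l)$ with $g_l$ admissible. If the joint moments of $(x_1,x_2,x_3)$ up to order $m$ equal those of some centered Gaussian vector with unit variances, then*

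$$\|x_l-z_l\|_{L^2}\le\tau,\qquad l=1,2,3.$$

**Remark 1.** The use of three variables recalls the identification of latent structure from three views (Allman et al., 2009). The proof uses one variable to tilt the other two into independence. A linear combination of those two then looks Gaussian. As in Cramér's (1936) theorem, we show that an associated entire function has no zeros, here in a large disc. A Lipschitz function cannot produce the thin tails that this implies unless it is exponentially small.

To apply the theorem, let $r=1$, let $A$ be a set of at most $s+2$ nodes, and let $W_A$ be a PCMC vector satisfying (A1) and (A2). Define its *defect tensors* as follows:

- $K_1=EW_A$;
- $K_2$ is block diagonal with blocks $\mathrm{Cov}(W_l)-I_d$;
- $K_q$ is the $q$th cumulant tensor of $W_A$, for $q\ge3$.

All of them vanish when $W_A=Z_A$.

**Corollary 1.** *For every $m\ge m_0$ there is $\delta_m>0$, independent of $d$, with the following property. Let $A=\{j,k\}\cup B$ and $\Gamma=\mathrm{Cov}(W_A)$. If $\|K_q\|_{\mathrm F}\le\delta_m$ for all $q\le m$, then*

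$$\rho^{-2}\|\Sigma_{jk|B}\|-C\tau\ \le\ \|\Gamma_{jk|B}\|\ \le\ \rho^{2}\|\Sigma_{jk|B}\|+C\tau .$$

Thus any non-Gaussianity that is invisible up to order $C\log^2(1/\theta)$ can be left in the data.

## 4 Estimation

### 4.1 Partial Gaussianization

Let $r=1$. The tuning parameters are an order $m$, a finite set $\mathcal T\subset\mathbb R$, a threshold $b$ and an accuracy $\varepsilon$. Every scalar expectation is estimated to within $\varepsilon$. For each set $A$ of at most $s+2$ nodes, start with $\hat W_l=X_l$ and all nodes *untreated*. Then repeat three steps.

**Trial directions.** Estimate the defect tensors of $\hat W_A$ up to order $m$. Flatten each to a matrix with $|A|d$ rows, and compute its leading $2|A|$ left singular vectors, or all of them if there are fewer. Their $l$th blocks are the trial directions for node $l$.

**Direction recovery.** For each untreated $l$, each trial direction $e$ and each $t\in\mathcal T$, estimate

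$$\beta_l(e,t)=E\big[(X_l-\mathrm ite)\exp(\mathrm it\,e^{\mathsf T}X_l)\big].\tag{1}$$

This vector is a complex multiple of $v_l$. If some estimate has norm at least $b/2$, normalize the longer of its real and imaginary parts to obtain $\hat v_l$. If this happens for no untreated node, stop and return the estimated covariance $\hat\Gamma$ of $\hat W_A$.

**Transformation.** For each new $\hat v_l$, estimate the distribution function of $\hat v_l^{\mathsf T}X_l$ on a grid of mesh $\varepsilon$ in $[-L,L]$, where $L=c\sqrt{\log(1/\varepsilon)}$. Let $\hat T_l(x)$ be $\Phi^{-1}$ of the estimate at the grid point nearest to $x$. Mark $l$ as treated and set

$$\hat W_l=X_l+\hat v_l\{\hat T_l(\hat v_l^{\mathsf T}X_l)-\hat v_l^{\mathsf T}X_l\}.$$

### 4.2 Selection of the Graph

We use an exhaustive neighborhood search, as in Bresler et al. (2013). Put $\theta'=\theta/(\kappa^2\sqrt s)$ and $\lambda=\theta'/(2\rho^2)$. For each $j$, select a smallest set $B\not\ni j$ with $|B|\le s$ such that

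$$\|\hat\Gamma_{jk|B}\|\le\lambda\quad\text{for every }k\notin B\cup\{j\}.$$

Here $\hat\Gamma$ is computed on $A=\{j,k\}\cup B$.

**Lemma 1.** *Assume (A2) and (A3). Suppose $\|\hat\Gamma_{jk|B}\|\le\lambda$ whenever $\Sigma_{jk|B}=0$, and $\|\hat\Gamma_{jk|B}\|>\lambda$ whenever $\|\Sigma_{jk|B}\|\ge\theta'$. Then every selected set is the true neighborhood.*

## 5 Consistency and Computational Cost

**Theorem 2.** *Let $r=1$. The tuning parameters can be chosen so that, uniformly over $\mathcal M_1(\theta)$, the procedure of Section 4 recovers the graph with probability at least $1-1/p$ from*

$$n=\big\lceil C_\theta\, d^{\,C\log^2(1/\theta)}\log p\big\rceil$$

*observations. It takes at most $C_\theta\,d^{\,C\log^2(1/\theta)}p^{s+2}\log p$ arithmetic operations. It can also be run as an SQ algorithm whose cost obeys the same bound.*

**Remark 2.** The constant $C_\theta$ comes from compactness arguments and is not explicit. The theorem describes growth in $d$ at a given edge strength. We do not claim that the procedure is practical.

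The next result covers every fixed $r$ and needs no lower bound on the amount of non-Gaussianity.

**Theorem 3.** *Fix $r\ge1$. On $\mathcal M_r(\theta)$:*

1. *An estimator with unrestricted running time recovers the graph with probability at least $1-1/p$ whenever $n\ge C\{(d+\log p)\theta^{-2}+\theta^{-r-2}\}$.*
2. *An SQ algorithm recovers the graph at cost $C_\theta\,d^{\,C_\theta}p^{2}$.*

The leading term in part 1 is the sample size that the usual covariance bound would require if $Z$ were observed. The reason is that errors in the maps enter the zero pattern of the partial covariances only at second order.

## 6 Lower Bounds for High-Dimensional Attributes

The hard instances use a Lipschitz function that imitates independent Gaussian noise.

**Lemma 2.** *For every $m\ge1$ there is an $e^{Cm}$-Lipschitz function $u$ with $|u|\le C\sqrt m$ such that, for $z\sim N(0,1)$, the pair $(u(z),z)$ has the moments of $N(0,I_2)$ up to order $m$.*

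Placed at the middle node of a triangle, this noise cancels the opposite edge in all moments of low order.

**Theorem 4.** *Let $r\ge1$ and $d\ge C_\theta$. Every SQ algorithm that recovers the graph on $\mathcal M_r(\theta)$ needs tolerance at most $d^{-c\log(1/\theta)}$ or at least $e^{c\sqrt d}$ queries.*

The classes $\mathcal M_r(\theta)$ grow as $\theta$ decreases, so Theorems 3 and 4 give a dichotomy.

**Corollary 2.** *Fix $p$ and $r$, and let $\theta_d\in(0,\theta_0]$. Graph recovery on $\mathcal M_r(\theta_d)$ has SQ cost polynomial in $d$ if and only if $\inf_d\theta_d>0$.*

For comparison, consider the first step of a procedure that Gaussianizes every node.

**Proposition 1.** *Let $r=1$ and $d\ge C_\theta$. Suppose an SQ algorithm queries the law of $X_1$ and, for every law satisfying (A1), returns $\hat S$ with $E|\hat S(X_1)-Z_1|^2\le\theta$. Then it needs tolerance at most $d^{-c/\theta}$ or at least $e^{c\sqrt d}$ queries.*

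## 7 Conclusion

Under (A1)–(A3) and for fixed $r$, the PCMC graph can be recovered from a sample size linear in $d$. Polynomial query cost, however, is possible only for edges of constant strength. With one non-Gaussian direction per node, the optimal query exponent lies between $c\log(1/\theta)$ and $C\log^2(1/\theta)$. We have not closed this gap. The order of the exponent for $r\ge2$, and hardness beyond the SQ model, also remain open.

## Supplementary Material

### S1 Auxiliary Lemmas

Let $\gamma$ denote the standard normal law or its density. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. Let $h_k$ be the orthonormal Hermite polynomials. Define $D_\alpha h_k=\alpha^kh_k$ and $P_\nu f(y)=Ef(y+\sqrt\nu\,\xi)$, where $\xi\sim\gamma$.

We use hypercontractivity, $\|F\|_{L^4}\le3^{\deg F/2}\|F\|$ for polynomials $F$, and Mehler's formula

$$\sum_k w^kh_k(t)^2=(1-w^2)^{-1/2}\exp\{wt^2/(1+w)\},\qquad0\le w<1.\tag{2}$$

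In Sections S1 and S2, $m$ is large. A quantity is *negligible* if its absolute value is at most $e^{-cm}$, and $\simeq$ denotes equality up to a negligible error.

**Lemma S1.** *Let $T\ge2$, and let $f$ be holomorphic with $|f|\le B$ on $|t|\le8T$. Suppose $|f|\le\epsilon$ on a subinterval of $[-2,2]$ of length one. Then, for every integer $k\ge2$,*

$$|f(t)|\le\epsilon(CT)^k+B2^{-k},\qquad|t|\le T.$$

*In particular, if $T=2$ and $\epsilon\le B$, then $|f|\le C\epsilon^cB^{1-c}$ on $|t|\le2$.*

*Proof.* Interpolate $f$ at $k$ equally spaced points of the interval. On $|t|\le T$, the Lagrange basis polynomials have absolute sum at most $\{4T(k-1)\}^{k-1}/(k-1)!\le(CT)^k$. Hermite's contour formula bounds the remainder by $\frac87B\{(T+2)/(8T-2)\}^k\le B2^{-k}$. Optimizing over $k$ gives the last claim. ∎

**Lemma S2.** *Fix $V\ge1$ and let $|f(z)|\le e^{z^2/(8V)}$. Consider the statements*

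- *(H): $|\langle f,h_k\rangle|\le e^{-cm}$ for $k\le cm$;*
- *(P$_\nu$): $|P_\nu f(y)|\le e^{-cm}$ for $|y|\le c\sqrt m$, where $\nu\in[V^{-1},V]$.*

*Any one of them implies all the others, with a new $c$ depending only on the old $c$ and on $V$.*

*Proof.* We use the growth condition only through $P_\nu f^2(y)\le Ce^{Cy^2}$.

Assume (P$_1$). The function $P_1f(y)=\sum_k\langle f,h_k\rangle y^k/\sqrt{k!}$ is entire and bounded by $Ce^{|y|^2/2}$. By Lemma S1, after rescaling, it is negligible on a complex disc of radius $c'\sqrt m$. Cauchy's estimates give (H).

Assume (H). For $\nu<1$ and $v=1-\nu$,

$$P_\nu f(y)=\sum_k\langle f,h_k\rangle v^{k/2}h_k(y/\sqrt v).$$

Put $w=1+1/(2V)$. By Cauchy–Schwarz and (2) at $wv$, this is at most $Ce^{Cy^2}(\sum_kw^{-k}\langle f,h_k\rangle^2)^{1/2}$. This gives (P$_\nu$), and the case $\nu=1$ follows by taking a limit. For $\nu>1$, write $P_\nu f=P_{\nu-1}P_1f$. The Gaussian shift leaves the range of (P$_1$) with negligible probability, and Cauchy–Schwarz bounds the contribution of that event.

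Finally, rescaling $z$ turns the variances $(\nu,1)$ into $(1,1/\nu)$. The same two arguments therefore show that (P$_\nu$) implies (P$_1$). ∎

**Lemma S3.** *Let $g$ be admissible, and let $x=g(z)$ match the moments of $z\sim\gamma$ up to order $m$. There are $R_0=c\sqrt m$ and $M=\lfloor c'm\rfloor\le m/4$ such that:*

1. *$|g(z)-z|\le C/\sqrt m$ for $|z|\le R_0$.*
2. *If $G\in L^2(\gamma)$ and $E[k(x)G(z)]=0$ for all polynomials $k$ of degree at most $M$, then $\|G\|\le2\|G-\Pi G\|$. Here $\Pi$ is the projection onto these polynomials.*

*Proof.* Let $\xi_1<\xi_2<\cdots$ be the zeros of $h_q$, where $q=\lfloor m/2\rfloor$, and let $w_i$ be the Gauss quadrature weights. The Chebyshev–Markov–Stieltjes inequalities (Szegő, 1975, §3.41) state that

$$w_1+\dots+w_{i-1}\le P(x<\xi_i)\le P(x\le\xi_i)\le w_1+\dots+w_i.$$

They hold for $z$ as well, so $\xi_{i-1}\le g^{-1}(\xi_i)\le\xi_{i+1}$. The function $h_q(t)e^{-t^2/4}$ solves $y''+(q+\frac12-\frac{t^2}4)y=0$. By Sturm comparison, every subinterval of $[-\sqrt q,\sqrt q]$ of length $C/\sqrt m$ contains a zero. Monotonicity of $g$ proves part 1.

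Let $\deg k\le M$, so that $\|k^{(i)}\|\le M^{i/2}\|k\|$. Use Taylor's formula on $|z|\le R_0$. Outside this range use Hölder's inequality, moment matching and hypercontractivity. For small $c'$ this gives

$$\|k\circ g-k\|\le\big(e^{C\sqrt{M/m}}-1+C3^{M/2}e^{-R_0^2/8}\big)\|k\|\le\tfrac12\|k\|.$$

With $k=\Pi G$ we get $\|\Pi G\|^2=\langle k-k\circ g,G\rangle\le\frac12\|\Pi G\|\,\|G\|$. Part 2 follows. ∎

### S2 Proof of Theorem 1

Write $r_{ab}=Ez_az_b$ and $r'_{ab}=Ex_ax_b$. Label the variables so that $|r_{23}|\le|r_{13}|\le|r_{12}|$. Then $|r_{13}|\ge\tau$. The derivative of $\mathrm{Cov}\{g_a(z_a),g_b(z_b)\}$ with respect to the correlation is $E[g_a'(z_a)g_b'(z_b)]$. Hence

$$r'_{ab}=w_{ab}\,r_{ab}\quad\text{with }w_{ab}\in[\rho^{-2},\rho^2].\tag{3}$$

The constants $c_1,\dots,c_7\le1$ below are chosen in that order. They do not depend on $c_*\le1$, which is chosen last. Put $g=g_2$ and $\Delta=g-\mathrm{id}$.

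**Step 1: under suitable tilts, $x_2$ looks Gaussian.** Write $E[z_1\mid z_2,z_3]=r_0\zeta$, with $\zeta$ standard normal and $r_0>0$. The eigenvalue bounds give $|r_{12}|\le r_0\le\min(C|r_{12}|,1-c)$. For any square-integrable function $\Xi$ of $(z_2,z_3)$,

$$E[\Xi h_k(z_1)]=r_0^k\,E[\Xi h_k(\zeta)].$$

If $\Xi$ is orthogonal to the polynomials in $x_1$ of degree at most $M$, Lemma S3 therefore gives

$$\|E[\Xi\mid z_1]\|\le2r_0^M\|\Xi\|_{L^2},\qquad|E[\Xi h_k(\zeta)]|\le2r_0^{M-k}\|\Xi\|_{L^2}.\tag{4}$$

Set $\beta=r'_{12}/r'_{13}$ and $\nu'=1-\beta r'_{23}$. By (3), $c\le|\beta|\le C/\tau$ and $|\nu'|\le C$. For real $t$, let $F$ be the Taylor polynomial of $e^{tx}$ of degree $\lfloor m/2\rfloor$, and take

$$\Xi=(x_2-\beta x_3)F(x_2)-\nu'F'(x_2).$$

The variable $x_2-\beta x_3$ has covariance $0$ with $x_1$ and $\nu'$ with $x_2$. Moment matching and Gaussian integration by parts show that $\Xi$ has the orthogonality needed for (4).

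Let $f(\zeta)=E[\Xi\mid\zeta]$. Since $|F(x)|\le e^{|tx|}$, both $\|\Xi\|_{L^2}$ and $\sup_\zeta|f(\zeta)|e^{-\zeta^2/(8V)}$ are at most $C\tau^{-1}e^{Ct^2}$, for any fixed $V$. By (4), $f$ divided by this bound satisfies (H).

Now keep the conditional law of $(z_2,z_3)$ given $\zeta$, but give $\zeta$ the law $N(y/b_2,1-v)$. Here $b=(b_2,b_3)=(r_{12},r_{13})/r_0$ and $v=r_{23}/(b_2b_3)$. This subtracts $vbb^{\mathsf T}$ from the covariance of $(z_2,z_3)$ and makes it diagonal, with entries

$$\nu=1-r_{23}r_{12}/r_{13}\qquad\text{and}\qquad1-r_{23}r_{13}/r_{12}.$$

Both lie in $[1-|r_{12}|,2]$. The number $1-v$ is this diagonal quadratic form evaluated at the coefficient vector of $\zeta$, whose length is of order one. So $1-v\in[c,C]$, and the tilt is well defined. Also $|b_2|\ge c$.

Under the new law, $z_2\sim N(y,\nu)$ is independent of $z_3$. By Lemma S2, the new expectation $E_y\Xi$ is negligible for $|t|,|y|\le c\sqrt m$. We may replace $F$ by $e^{tx}$, because $|e^{tx}-F(x)|\le2^{-m/2}e^{3|tx|}$, and similarly for $F'$. With $L(t,y)=P_\nu(e^{tg})(y)$, independence gives

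$$\partial_tL\simeq(\beta E_yx_3+\nu't)L.$$

At $t=0$ this says $\beta E_yx_3\simeq y+\psi(y)$, where $\psi=P_\nu\Delta$. Since $|\log L|\le C(1+t^2+y^2)$, we may divide by $L$ and integrate:

$$\log L(t,y)\simeq t\{y+\psi(y)\}+\nu't^2/2,\qquad|t|,|y|\le c_1\sqrt m.\tag{5}$$

**Step 2: an entire function without zeros.** Define

$$A(t,\omega)=P_\nu(e^{t\Delta})(\nu\omega),\qquad b_0=(\nu'-\nu)/2,\qquad\chi_0(t)=\psi(-\nu t)+b_0t.$$

Completing the square gives $L(t,y)=e^{ty+\nu t^2/2}A(t,t+y/\nu)$. Thus (5) becomes

$$\log A(t,\omega)\simeq t\chi_0(t-\omega)+b_0t\omega.\tag{6}$$

Let $R=c_2\sqrt m$. We take $c_2$ small enough for two purposes. First, (6) holds for $|t|,|\omega|\le4R/\nu$. Second, in this range the region $|z|>R_0$ contributes negligibly to $A(t,\omega)$ and to $P_1(e^{t\Delta})(t)$. On $|z|\le R_0$, Lemma S3 gives $|t\Delta|\le C$. Put

$$N=c_4\sqrt m,\qquad\eta=e^{-c_5\sqrt m},\qquad H=\max\Big\{\eta,\ \max_{|z|\le R}|\Delta(z)|\Big\}\le C/\sqrt m.$$

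Let $\bar A$ be $A$ with $\Delta$ replaced by $\Delta\mathbf 1_{[-R,R]}$. Set $a(t)=\bar A(t,0)$, $a_1(t)=\partial_\omega\bar A(t,0)$ and $\ell=\log a$. The function $a$ is entire, with $a(0)=1$ and $|a(t)|\le e^{H|t|}$. Truncation changes $A(t,0)$ negligibly, so

$$\ell(t)\simeq t\chi_0(t)\qquad\text{for real }|t|\le4R/\nu.\tag{7}$$

On any fixed complex polydisc, $\bar A=1+O(H)$. Hence

$$\Lambda(t,\omega)=\log\bar A(t,\omega)-t\,\frac{\ell(t-\omega)}{t-\omega}-b_0t\omega$$

is holomorphic and bounded there. By (6) and (7) it is negligible on $[1,2]\times[-\frac12,\frac12]$. Its third derivatives are bounded, so finite differences show that its first and second derivatives are also negligible on this rectangle. Therefore

$$\Omega(t):=a^2\,\{t\,\partial_\omega\Lambda(t,0)\}'=a^2\Big[\Big(\frac{t(a'+a_1)}a\Big)'-\frac{a'}a-2b_0t\Big]\tag{8}$$

is negligible on $[1,2]$. The right side is entire and bounded by $C(1+|t|)e^{2H|t|}$.

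Apply Lemma S1 with $T=2N/H\le e^{2\sqrt m}$ and with $k$ a small multiple of $\sqrt m$. This gives

$$|\Omega(t)|\le CTe^{32N-c_3\sqrt m},\qquad|t|\le T,$$

where $c_3$ does not depend on $c_4$ or $c_5$.

We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). It states that if $f$ is holomorphic with $|f|\le B$ on $|t|\le2eT$ and $f(0)=1$, then $|f|\ge B^{-C}$ on $|t|\le T$ outside discs of total diameter at most $T/4$. So $|a|\ge e^{-CN}$ on some centered circle of radius between $T/2$ and $T$.

Integrate $\Omega/a^2$ around this circle. The first and last terms in the bracket of (8) integrate to zero, and the middle term counts the zeros of $a$. Their number is thus at most $CT^2e^{CN-c_3\sqrt m}$, which is less than one for small $c_4$ and $c_5$.

Hence $\ell$ is holomorphic on $|t|<N/H$, with real part at most $N$. Let $\chi(t)=\ell(t)/t$. The Borel–Carathéodory inequality and Schwarz's lemma give

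$$|\chi(t)|\le4H,\qquad|\chi(t)-\chi(0)|\le16H^2|t|/N,\qquad|t|\le N/(2H).\tag{9}$$

By (7), $\chi_0\simeq\chi$ for real $|t|\le4R/\nu$. Near $t=0$ this uses the fact that both functions are Lipschitz.

**Step 3: $g_2$ is close to the identity.** Fix $|w|\le R$ and let $\omega=w/\nu$. Let $Y=\Delta(z)-\chi(0)-b_0\omega$ with $z\sim N(w,\nu)$. By (6), for real $|t|\le2$,

$$Ee^{tY}\simeq\phi(t):=\exp[t\{\chi(t-\omega)-\chi(0)\}].$$

Both sides are at most $e^{C\sqrt m}$ on the disc $|t|\le16$. Lemma S1 and Cauchy's estimates give $EY^q\simeq\phi^{(q)}(0)$ for $q\le\sqrt m$, with an error exponent independent of $c_5$.

Put $\mu=e^{-32}/100$, and let $q$ be the least even integer at least $\mu^2N$. Since $N/H\ge cm$, we have $|\omega|\le\mu N/H$. By (9), $|\phi|\le e^{32q}$ on the circle $|t|=\mu N/H$. Therefore

$$|\phi^{(q)}(0)|\le q^qe^{32q}\{H/(\mu N)\}^q\le(H/50)^q.$$

For small $c_5$ the negligible error is below $(\eta/50)^q$, so $EY^q\le2(H/50)^q$.

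Suppose $|\Delta(w)-\chi(0)-b_0\omega|>H/10$. Because $\Delta$ is Lipschitz, $P(|Y|\ge H/20)\ge cH\ge c\eta$. Markov's inequality bounds this probability by $2(2/5)^q$, which is a contradiction for small $c_5$. So $\Delta$ is within $H/10$ of the affine function $\chi(0)+b_0w/\nu$ on $[-R,R]$.

For $t=\pm R/2$, moment matching and the Taylor remainder bound give

$$P_1(e^{t\Delta})(t)=e^{-t^2/2}Ee^{tx_2}\simeq1.$$

The region $|z-t|>R/4$ contributes negligibly to the left side. Hence $\Delta$ cannot stay above $H/10$, or below $-H/10$, throughout either of the intervals $\pm[R/4,3R/4]$.

The affine function thus has absolute value at most $H/5$ at a point of each interval, and so at most $4H/5$ on $[-R,R]$. It follows that $\max_{|z|\le R}|\Delta|\le9H/10$, which forces $H=\eta$. In particular,

$$\|x_2-z_2\|_{L^2}\le2\eta,\qquad|b_0|\le\eta.\tag{10}$$

**Step 4: transfer to the other variables.** A *word* is a product of letters, each of which multiplies by a variable or differentiates in one. Let $n_0=\lceil\sqrt m\rceil$. Call an operator *$\delta$-small* if it is a linear combination of words of lengths $1,\dots,n_0$ in which the coefficients of the words of length $i$ have absolute sum at most $\delta^i$.

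For $\delta\le e^{-c\sqrt m}$ and polynomials of degree $O(\sqrt m)$, we use three facts.

- Each letter increases the norm by a factor at most $m$. Words of length between $n_0$ and $2n_0$ with such coefficients therefore have negligible effect.
- If $\mathcal E$ is $\delta$-small, the truncated geometric series gives a $2\delta$-small $\tilde{\mathcal E}$ with $(I+\mathcal E)(I+\tilde{\mathcal E})\simeq I$.
- Replacing each letter by a combination of letters with absolute coefficient sum at most $K$ turns a $\delta$-small operator into a $K\delta$-small one.

On $[-R,R]$ we have $\psi\simeq\tilde\psi$, where $\tilde\psi(y)=\chi(-y/\nu)+b_0y/\nu$. By (9) and (10), the coefficient of $y^i$ in $\tilde\psi$ is at most $(C\sqrt\eta)^{i+1}$ in absolute value.

Let $F$ be a polynomial with $\deg F\le3\sqrt m$ and $\|F\|=1$. Exponentiate (5) and compare Taylor coefficients in $t$ by Lemma S1. The coefficients of $F$ and the factorials involved are $e^{o(m)}$. So for $|y|\le R$,

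$$P_\nu(F\circ g)(y)\simeq\sum_{i,j\ge0}\frac{\tilde\psi(y)^i\,b_0^j}{i!\,j!}\,\partial^{\,i+2j}P_\nu F(y)\simeq(I+\mathcal E_0)P_\nu F(y),$$

where $\mathcal E_0$ is $C\sqrt\eta$-small. The omitted words contribute at most $e^{o(m)}\sum_{i>n_0}(CR\sqrt\eta)^i$, which is negligible.

Since $yP_\nu=P_\nu(y-\nu\partial)$, the right side equals $P_\nu(I+\mathcal E)F$ for a $C\sqrt\eta$-small $\mathcal E$. Apply Lemma S2 to $F\circ g-(I+\mathcal E)F$, divided by a factor $e^{o(m)}$. Its Hermite coefficients up to order $cm$ are negligible, and $D_{r_{12}}$ makes the remaining ones negligible. Hence

$$\big\|E[F(x_2)\mid z_1]-D_{r_{12}}(I+\mathcal E)F\big\|\le e^{-c_6m}\|F\|.\tag{11}$$

Decrease $c_6$ so that $e^{-c_6m}$ also bounds the inversion error in the second fact. Take $c_*$ so small that $(C/\tau)^{\sqrt m}\le e^{c_6m/2}$ and $C\sqrt\eta/\tau\le\eta^{1/3}$. We have

$$D_\alpha\partial D_\alpha^{-1}=\alpha^{-1}\partial,\qquad D_\alpha(y-\partial)D_\alpha^{-1}=\alpha(y-\partial).$$

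So conjugating $\mathcal E$ or $\tilde{\mathcal E}$ by $D_{r_{12}}$ or $D_\beta$ gives an $\eta^{1/3}$-small operator. Let $k$ and $P$ be polynomials of unit norm and degree at most $\sqrt m$.

For the first variable, apply (11) to $F=(I+\tilde{\mathcal E})D_{r_{12}}^{-1}P$. With $\alpha=r'_{12}/r_{12}$,

$$E[k(x_1)P(z_1)]\simeq E[k(x_1)F(x_2)]=\langle k,D_{r'_{12}}F\rangle=\langle k,D_\alpha(I+\mathcal E_1)P\rangle.$$

For the third variable, $k(x_3)-(D_{1/\beta}k)(x_2)$ is orthogonal to the polynomials in $x_1$ of degree at most $M$. Use (4) and (11), having chosen $c_6$ so that $2r_0^M\le e^{-c_6m}$ as well. With $\alpha=r_{12}/(\beta r_{13})$,

$$E[k(x_3)P(z_3)]=\big\langle E[k(x_3)\mid z_1],D_{r_{13}}^{-1}P\big\rangle\simeq\langle D_\alpha(I+\mathcal E_3)k,P\rangle.$$

In both cases $\alpha\in[\rho^{-4},\rho^4]$ and $\mathcal E_l$ is $\eta^{1/3}$-small.

Let $\mathbf E_\alpha$ be the linear functional on polynomials in $(x,z)$ with generating function $\mathbf E_\alpha e^{tx+t'z}=e^{(t^2+2\alpha tt'+t'^2)/2}$. It satisfies $\mathbf E_\alpha[k(x)P(z)]=\langle k,D_\alpha P\rangle$. We have shown that, for $l=1,3$ and every polynomial $\Xi$ of degree at most $\sqrt m$,

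$$\big|E\,\Xi(x_l,z_l)-\mathbf E_\alpha[(I+\mathcal E_l)\Xi]\big|\le e^{-c_6m/3}\,|\Xi|_1.\tag{12}$$

Here $|\Xi|_1$ is the absolute sum of the coefficients of $\Xi$.

**Step 5: $g_1$ and $g_3$ are close to the identity.** Drop the index $l$ and put

$$\sigma=\max\{|1-\alpha^2|^{1/2},\ \eta^{1/6}\},\qquad u=(x-\alpha z)/\sigma,\qquad\vartheta=(1-\alpha^2)/\sigma^2\in[-1,1].$$

Then $\mathbf E_\alpha e^{tu+t'z}=e^{(\vartheta t^2+t'^2)/2}$. In the variables $(u,z)$, the operator in (12) is $C\eta^{1/6}$-small.

Let $q$ be even with $2\le q\le c_7\sqrt m$, and let $j\in\{0,2\}$. A word of length $i$ applied to $u^qz^j$ has $\mathbf E_\alpha$-value at most

$$(q+i+2)^{(q+i+2)/2}\le q^{q/2}m^{i+2}$$

in absolute value. The words therefore contribute at most $\eta^{1/7}q^{q/2}\le\eta^{1/7}e^{q/2}(q-1)!!$ in total. The error in (12) is at most $e^{-c_6m/3}(C/\sigma)^q$. For small $c_7$ we obtain

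$$\big|E[u^qz^j]-\vartheta^{q/2}(q-1)!!\big|\le\tfrac1{10}(q-1)!!.\tag{13}$$

Taking $q=2$ gives $\|x-\alpha z\|_{L^2}\le2\sigma$. Both $x$ and $z$ have norm one and $\alpha>0$, so $\|x-z\|_{L^2}\le4\sigma$.

If $\sigma>\eta^{1/6}$, then $|\vartheta|=1$, and $Eu^2\ge0$ forces $\vartheta=1$. Take the largest even $q'$ with $q=100q'\le c_7\sqrt m$. By (13),

$$E[u^q(4-z^2)]\ge\tfrac52(q-1)!!.$$

Hence $|u|\ge\sqrt q/2$ at some point $z\in[-2,2]$. As a function of $z$, $u$ is $C/\sigma$-Lipschitz. Combining this with Markov's inequality at order $q'$,

$$c\sigma\le P(|u|\ge\sqrt q/4)\le2(16q'/q)^{q'/2}\le Ce^{-c\sqrt m}.$$

In either case $\sigma\le Ce^{-c\sqrt m}$, with $c$ independent of $c_*$. Together with (10), this proves the theorem for small $c_*$. ∎

### S3 Proof of Corollary 1

Fix $m$. Theorem 1 remains true with conclusion $\|x_l-z_l\|_{L^2}\le2\tau$ if the means, the variances minus one, and the joint cumulants of orders $3,\dots,m$ are at most some $\delta_m\le\tau$ in absolute value. Otherwise, a subsequence of counterexamples would have convergent correlation matrices and locally uniformly convergent functions. The moments would converge by dominated convergence, and the limit would contradict Theorem 1.

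Call $z_l$ a *hidden* coordinate. Call $e^{\mathsf T}Z_l$ a *Gaussian* coordinate if $e\perp v_l$ is a unit vector; it equals $e^{\mathsf T}W_l$. Call $l$ *active* if $\|\Delta_l\|>2\tau$. For active $l$, the preceding paragraph has three consequences.

1. The coordinate $z_l$ has absolute correlation below $2\tau$ with every Gaussian coordinate $\zeta$. Otherwise apply the theorem to $z_l$ and $(\zeta\pm\xi)/\sqrt2$, where $\xi\sim\gamma$ is independent of $Z$.
2. At most one other hidden coordinate has absolute correlation at least $\tau$ with $z_l$. Call it the *partner* of $z_l$.
3. The partner has absolute correlation below $\tau$ with every other hidden or Gaussian coordinate.

The active coordinates and their partners therefore form disjoint groups of size at most two. Up to $O(\tau)$ in operator norm, $\Sigma_{AA}$ is the direct sum of one block for each group and one remaining block.

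By (3), $\Gamma$ has the same decomposition. Its remaining block equals that of $\Sigma_{AA}$ up to $O(\tau)$, because that block contains no active coordinate. In a group of size two, the off-diagonal entry is multiplied by a factor in $[\rho^{-2},\rho^2]$.

The matrix $\Gamma$ is well conditioned. The Gaussian Poincaré inequality gives $\Gamma\preceq\kappa\rho^2I$. Projection on the linear functions of $Z_A$ gives $\Gamma\succeq J\Sigma_{AA}J\succeq(\kappa\rho^2)^{-1}I$, where $J$ is block diagonal with blocks $I+(E\Delta_l')v_lv_l^{\mathsf T}$. So the $O(\tau)$ terms change partial covariances by $O(\tau)$.

For a direct sum, the partial covariance of $j$ and $k$ is the direct sum of the contributions of the blocks. A group contributes only if it is $\{z_j,z_k\}$, and then it contributes its off-diagonal entry. The norm of a direct sum is the largest of the norms, and the claim follows. ∎

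### S4 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The true neighborhood $\mathcal N$ of $j$ passes every test. Suppose $B'=\mathcal N\setminus B$ is nonempty. The regression of $Z_j$ on the other nodes gives

$$\mathrm{Cov}(Z_j,Z_{B'}\mid Z_B)=-\Theta_{jj}^{-1}\Theta_{jB'}\,\mathrm{Cov}(Z_{B'}\mid Z_B).$$

This matrix has norm at least $\theta/\kappa^2$ and at most $s$ blocks. One block thus has norm at least $\theta'$, so $B$ fails a test. Every passing set therefore contains $\mathcal N$. ∎

*Proof of Theorem 2.* Take $m=\lceil C\log^2(1/\theta)\rceil$, so that the term $C\tau$ in Corollary 1 is below $\lambda/4$. Let $W_l=Z_l$ at treated nodes and $W_l=X_l$ elsewhere. Then $W_A$ is a PCMC vector with the same $\Sigma_{AA}$, and with $\Delta_l=0$ at treated nodes. Suppose for now that its defect tensors and covariance are estimated to within a small $\varepsilon'=\varepsilon'(\theta)$ in Frobenius norm.

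*A defect yields a useful trial direction.* Embed the vectors $v_l$ in $\mathbb R^{|A|d}$, and let $\mathcal V$ be the span of all $v_l$ and $\Sigma_{AA}v_l$. Regress $Z_A$ on the hidden coordinates. This writes $W_A$ as a $\mathcal V$-valued vector plus an independent centered Gaussian vector. Hence $K_q\in\mathcal V^{\otimes q}$ for $q\ge3$, and the same is immediate for $q\le2$. Each flattening therefore has rank at most $2|A|$.

Let $\Pi$ project onto the computed singular vectors. The Eckart–Young theorem and the symmetry of $K_q$ give

$$\|K_q-\Pi^{\otimes q}K_q\|_{\mathrm F}\le2q\varepsilon'.$$

If $\|K_q\|_{\mathrm F}>\delta_m$, then some computed singular vectors $a^1,\dots,a^q$ satisfy

$$|K_q(a^1,\dots,a^q)|\ge\tfrac12\delta_m(2|A|)^{-m/2}.$$

The same expression vanishes for $Z_A$. Moreover, $a^{\mathsf T}(W_A-Z_A)=\sum_l(a_l^{\mathsf T}v_l)\Delta_l(z_l)$, and the moments of unit projections are bounded independently of $d$. By Cauchy–Schwarz, the left side is at most $C_\theta\max_{i,l}|v_l^{\mathsf T}a^i_l|\,\|\Delta_l\|$. So some untreated $l$ has a trial direction $e$ with

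$$|e^{\mathsf T}v_l|\,\|\Delta_l\|\ge\delta',\tag{14}$$

where $\delta'>0$ depends only on $\theta$ and the fixed constants.

*A useful trial direction is detected.* Let $w=e^{\mathsf T}v_l$, and let $\varphi$ be the characteristic function of $g_l(z_l)$. The component of $X_l$ orthogonal to $v_l$ is an independent standard Gaussian vector. Hence (1) equals

$$\beta_l(e,t)=-\mathrm i\,\exp\{-t^2(|e|^2-w^2)/2\}\,\{\varphi'(tw)+tw\,\varphi(tw)\}\,v_l.$$

The last expression in braces vanishes for all $t$ only if $w=0$ or $g_l=\mathrm{id}$. It is continuous in $(g_l,w)$, and the pairs satisfying (14) with $|w|\le1$ form a compact set. So there are a finite $\mathcal T$ and $b>0$, independent of $d$, such that (14) implies $\max_{t\in\mathcal T}|\beta_l(e,t)|\ge b$.

Consequently, once $C\varepsilon\sqrt d\le b/2$, the procedure stops only when $\|K_q\|_{\mathrm F}\le\delta_m$ for all $q\le m$. It stops within $s+3$ rounds. Corollary 1 and Lemma 1 then give the correct graph.

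*Accuracy.* Any accepted direction satisfies $|\hat v_l-v_l|\le C\varepsilon\sqrt d/b\le\varepsilon^{1/2}$ for small $\varepsilon$, after choosing the sign of $v_l$. The density of $v_l^{\mathsf T}X_l$ is bounded. So the estimated distribution function is within $C\varepsilon^{1/4}$ of $\Phi\circ T_l$ on the grid.

Near the values concerned, $(\Phi^{-1})'\le e^{C(1+L^2)}$. If the constant in $L$ is small, then $|\hat T_l-T_l|\le C\varepsilon^{1/8}$ on $[-L,L]$, and $|\hat T_l(x)|\le C(1+|x|)$ everywhere. Gaussian tails give $E|\hat W_l-Z_l|^2\le C\varepsilon^{2c}$, with $c$ independent of $m$.

By Cauchy–Schwarz, each moment of $\hat W_A$ of order at most $m$ is within $C_\theta\varepsilon^c$ of that of $W_A$. The Frobenius errors are therefore at most $C_\theta d^{m/2}\varepsilon^c$. The choice $\varepsilon=d^{-Cm}/C_\theta$ makes them at most $\varepsilon'$, which justifies our supposition round by round.

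*Cost.* Over all sets $A$, at most $C_\theta d^{Cm}p^{s+2}$ expectations are needed. Each involves a function with second moment at most $C_\theta$, and there are at most $3(s+3)$ adaptive stages. Use one fresh subsample per stage, shared by all $A$. Median-of-means estimates and a union bound give the stated sample size and running time. For the SQ version, truncate each function at $C_\theta/\varepsilon$ and rescale it. Tolerance $\varepsilon^2/C_\theta$ then suffices. ∎

### S5 Proof of Theorem 3

Put $\epsilon=c\sqrt\theta$ with $c$ small.

*Errors in the maps act at second order.* Suppose $W_l=\hat S_l(X_l)$, where $\hat S_l$ is a map of the PCMC form satisfying (A1), and $E|W_l-Z_l|^2\le C\epsilon^2$. Write $W_l-EW_l=J_lZ_l+R_l$, with $R_l$ uncorrelated with $Z_l$. Then $\|J_l-I\|\le C\epsilon$ and $E|R_l|^2\le C\epsilon^2$.

Because $E[Z\mid Z_l]$ is linear, $R_l$ is uncorrelated with all of $Z$. Hence $\Gamma=J\Sigma_{AA}J^{\mathsf T}+O(\epsilon^2)$, where $J=\mathrm{diag}(J_l)$. It follows that

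$$\Gamma_{jk|B}=J_j\,\Sigma_{jk|B}\,J_k^{\mathsf T}+O(\epsilon^2).$$

By Lemma 1, it suffices to estimate $\Gamma$ to within $c\theta$. The vector $W_A$ is a Lipschitz image of $Z_A$, so after centering it is sub-Gaussian with a bounded constant. An independent subsample of size $C(d+\log p)\theta^{-2}$ gives this accuracy for all $A$ simultaneously.

*Part 1.* Fix a node and write $S=\nabla\Psi$. For another map $S'=\nabla\Psi'$ of the same form, let

$$\mathcal L(S')=E\Psi'(X_l)+E\Psi'^*(Z_l),$$

where $*$ denotes the convex conjugate. The second term is known. Let $\mathrm d(\cdot,\cdot)$ be the $L^2$ distance under the law of $X_l$. The difference $\mathcal L(S')-\mathcal L(S)$ is the expected Bregman divergence of $\Psi'^*$ between $S(X_l)$ and $S'(X_l)$. As in Hütter and Rigollet (2021),

$$\frac{\mathrm d(S',S)^2}{2\rho}\le\mathcal L(S')-\mathcal L(S)\le\frac\rho2\,\mathrm d(S',S)^2.\tag{15}$$

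Take a $c\epsilon$-net of the matrices $U$, and a $c\epsilon$-net of the maps $T$ satisfying (A1) in the norm $\sup_y|T(y)|/(1+|y|)^2$. The second net only requires values on a grid of mesh $c\epsilon$ in a ball of radius $C/\epsilon$. The resulting family $\mathcal F$ contains some $S_0$ with $\mathrm d(S_0,S)\le\epsilon$, and

$$\log|\mathcal F|\le C(d+\epsilon^{-2r})\log(1/\epsilon).$$

The Poincaré inequality gives $\mathrm{Var}\{(\Psi'-\Psi'')(X_l)\}\le\rho^2\mathrm d(S',S'')^2$. From $C\epsilon^{-2}(\log|\mathcal F|+\log p)$ observations, median-of-means therefore gives estimates $\hat{\mathcal L}(S',S'')$ of $\mathcal L(S')-\mathcal L(S'')$ with error at most $\epsilon\,\mathrm d(S',S'')$. This holds for all pairs and all nodes with probability at least $1-1/(2p)$.

Choose $\hat S\in\mathcal F$ to minimize $\max_{S''}\hat{\mathcal L}(\hat S,S'')$. By (15), the value of this criterion at $S_0$ is at most

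$$\sup_{t\ge0}\{\rho\epsilon^2/2-t^2/(2\rho)+\epsilon(\epsilon+t)\}\le C\epsilon^2.$$

So $\hat{\mathcal L}(\hat S,S_0)\le C\epsilon^2$. Applying (15) again gives $\mathrm d(\hat S,S)\le C\epsilon$. The two subsamples together have the stated size.

*Part 2.* Define the defect tensors of $X_l$ as in Section 3. They lie in the tensor powers of $\mathrm{span}(U_l)$. Place their flattenings up to an order $m$ side by side, and estimate this matrix to within $\varepsilon'$ in Frobenius norm. Let $\hat U$ contain the leading $r$ left singular vectors of the estimate.

Matching principal vectors gives an orthogonal matrix $O$ that maps $\mathrm{span}(U_l)$ onto $\mathrm{span}(\hat U)$ and satisfies $|Ow-w|\le\sqrt2\,|(I-\hat U\hat U^{\mathsf T})w|$ on $\mathrm{span}(U_l)$. The defect tensors of $OX_l$ and $X_l$ then differ by at most $3m\varepsilon'$.

The Gaussianizing maps of these two vectors, $OSO^{\mathsf T}$ and $S$, act trivially outside a subspace of dimension at most $2r$. On $\mathbb R^{2r}$, the maps satisfying (A1) form a compact set. The associated laws are determined by their moments, and they determine the maps by Brenier's uniqueness theorem. So for some $m$ and $\varepsilon'$ independent of $d$, we have $\mathrm d(OSO^{\mathsf T},S)\le\epsilon$.

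It now suffices to minimize $\mathcal L$, estimated to within $\epsilon^2$, over the $C_\theta$ maps built from $\hat U$ and the net for $T$. We then estimate each covariance entry to within $c\theta/d$. Truncation converts all these expectations to statistical queries, as in Section S4. ∎

### S6 Proofs for Section 6

*Proof of Lemma 2.* We correct an approximate solution by a fixed-point argument, a device used for designs by Kane (2015).

Let $R=A\sqrt m$, with $A$ a large constant. Let $\mathcal P\subset L^2(\gamma\otimes\gamma)$ be spanned by the products $h_i(\xi)h_k(z)$ with $i\ge1$ and $i+k\le m$. Let $\mathcal B$ be its centered ball of radius $e^{-R^2/8}$. By (2) at $w=A^{-2}$,

$$\sum_{k\le m}h_k(t)^2\le2(eA^2)^m,\qquad|t|\le R.\tag{16}$$

For large $A$, each $P\in\mathcal B$ therefore satisfies $|P|\le\frac12$ on $[-R,R]^2$ and $\|P(\cdot,z)\|\le1$ for $|z|\le R$. Define a probability density on $[-R,R]$ by

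$$q_P(\xi\mid z)\propto\gamma(\xi)\{1+P(\xi,z)\mathbf 1(|z|\le R)\}.$$

Since $\int P(\xi,z)\gamma(d\xi)=0$, its normalizing constant is $1+O(e^{-R^2/4})$. For $F\in\mathcal P$ of unit norm, Hölder's inequality and hypercontractivity give

$$\iint F(\xi,z)\,q_P(\xi\mid z)\,d\xi\,\gamma(dz)=\langle F,P\rangle+O(3^me^{-R^2/4}).\tag{17}$$

Divide $\mathbb R$ into cells of length $\ell$, with $\pm R$ among the endpoints. On a cell with midpoint $z_0$, let $u_P$ be the quantile function of $q_P(\cdot\mid z_0)$ composed with the tent function that runs from $0$ to $1$ and back. This function equals $-R$ at every endpoint, so it is continuous. Its Lipschitz constant is at most $Ce^{R^2/2}/\ell$.

When $z$ is uniform on the cell, $u_P(z)$ has density $q_P(\cdot\mid z_0)$. Freeze the remaining dependence on $z$ at each midpoint. This shows that $EF(u_P(z),z)$ differs from the left side of (17) by at most $\ell e^{Cm}$, where $C$ depends on $A$.

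Define $G(P)\in\mathcal P$ by $\langle G(P),F\rangle=EF(u_P(z),z)$. The map $G$ is continuous. For $\ell$ of order $e^{-C'm}$ with $C'$ large, $P\mapsto P-G(P)$ maps $\mathcal B$ into itself. Brouwer's theorem gives a $P$ with $G(P)=0$, which is the required moment condition. ∎

The next lemma is the argument of Diakonikolas et al. (2017), applied to several nodes.

**Lemma S4.** *Let $L$ be a probability density with respect to a nondegenerate $N(0,\Gamma_0)$ on $\mathbb R^k$, with $EL^2\le C$. Suppose its law matches the moments of $N(0,\Gamma_0)$ up to order $m\ge1$. Let $Q=N(0,\Gamma_0\otimes I_d)$. For a unit vector $v$, let $P_v$ have density $L_v=L(v^{\mathsf T}X_1,\dots,v^{\mathsf T}X_k)$ with respect to $Q$.*

*Let $d$ be large in terms of $m$. Suppose an SQ algorithm has tolerance $\varepsilon\ge d^{-m/9}$ and makes at most $e^{c\sqrt d}$ queries. Then, for some $v$ and some valid answers, its output laws under $Q$ and $P_v$ are within $1/10$ in total variation.*

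*Proof.* The Hermite expansion of $L-1$ starts above degree $m$. Hence

$$|E_Q(L_v-1)(L_{v'}-1)|\le C|v^{\mathsf T}v'|^{m}.$$

By concentration on the sphere, there are $e^{3c\sqrt d}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Suppose $N$ of them satisfy $|E_{P_v}f-E_Qf|>\varepsilon$ for a query $f$. With suitable signs,

$$N^2\varepsilon^2\le E_Q\Big\{\sum\pm(L_v-1)\Big\}^2\le CN+CN^2d^{-m/4}.$$

Thus $N\le Cd^{m/4}$. Answer $E_Qf$ whenever this answer is valid. For each random seed of the algorithm, at least nine tenths of the vectors $v$ then produce the same transcript as $Q$. Averaging over the seed proves the lemma. ∎

*Proof of Theorem 4.* Since $\mathcal M_1(\theta)\subset\mathcal M_r(\theta)$, we take $r=1$. We use three nodes and let any others be independent standard Gaussians. Fix a small $b>0$, and put $\sigma=\sqrt\theta/b$ and $\alpha=\sqrt{1-\sigma^2}$. Define

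$$\Gamma_0=\begin{pmatrix}1&b&b\\b&1&b^2\\b&b^2&1\end{pmatrix},\qquad\Sigma_0=\begin{pmatrix}1&b/\alpha&b/\alpha\\b/\alpha&1&b^2\\b/\alpha&b^2&1\end{pmatrix}.$$

Both satisfy (A2) for small $b$ and $\theta_0$. The law $Q=N(0,\Gamma_0\otimes I_d)$ belongs to $\mathcal M_1(\theta)$, and its graph is the path $2-1-3$.

Take $u$ from Lemma 2 with $m=\lfloor c\log(1/\theta)\rfloor$, where $c$ is so small that $\sigma e^{Cm}\le\theta^{1/4}$. Then $g(z)=\alpha z+\sigma u(z)$ is admissible. Let $P_v$ be the PCMC law with $v_1=v$, $g_1=g$, $g_2=g_3=\mathrm{id}$ and

$$\Sigma=\Gamma_0\otimes(I-vv^{\mathsf T})+\Sigma_0\otimes vv^{\mathsf T}.$$

The two edges at node 1 have norm at least $b\ge\theta$, and

$$\|\Theta_{23}\|=\frac{b^2(\alpha^{-2}-1)}{\det\Sigma_0}\ge\theta.$$

So $P_v\in\mathcal M_1(\theta)$, and its graph is a triangle.

Write $(z_2,z_3)$ as a linear function of $z_1$ plus independent Gaussian noise. By Lemma 2, $(g(z_1),z_2,z_3)$ has the same moments up to order $m$ as $(\alpha z_1+\sigma\xi,z_2,z_3)$, where $\xi\sim\gamma$ is independent. The latter vector has law $N(0,\Gamma_0)$.

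Also $g^{-1}(x)=x/\alpha+O(1)$, and $(\alpha z_1,z_2,z_3)$ has covariance $\Gamma_0-\sigma^2e_1e_1^{\mathsf T}\preceq\Gamma_0$. The likelihood ratio of $(g(z_1),z_2,z_3)$ therefore satisfies $L(x)\le Ce^{C|x|}$. By Lemma S4, an algorithm within its bounds cannot return the correct graph with probability $2/3$ under both $Q$ and every $P_v$. ∎

*Proof of Proposition 1.* Fix a small $a>0$. Let $m=\lfloor c/\theta\rfloor$ and $R=A\sqrt m$, with $A$ large.

The $k$th Hermite coefficient of $\cos(Rx)$ is at most $e^{-R^2/2}R^k/\sqrt{k!}$ in absolute value. By hypercontractivity, the Gram matrix of $h_0,\dots,h_m$ on $[-R,R]$ is within $\frac12$ of the identity. With (16), this gives a polynomial $P$ with $|P|\le a/10$ on $[-R,R]$ such that

$$L(x)=1+a\cos(Rx)-P(x)\mathbf 1(|x|\le R)$$

is a density with respect to $\gamma$ that matches its first $m$ moments.

Let $F$ be the corresponding distribution function and $T=\Phi^{-1}\circ F$. Both tails of $F$ are within a factor $1\pm2a$ of the Gaussian tails. The function $\gamma\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$, so $\gamma(T(x))/\gamma(x)\in[1-2a,1+2a]$. Hence $T'=L\gamma/(\gamma\circ T)=1+O(a)$, and (A1) holds for small $a$.

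For $x\sim F$ we have $E\cos(Rx)-E\cos\{RT(x)\}\ge a/3$. Therefore, for small $c$,

$$E\{x-T(x)\}^2\ge\frac{a^2}{9R^2}\ge100\,\theta.$$

Since $L\le2$, no map is within mean squared error $\theta$ both of the identity under $Q=N(0,I_d)$ and of the true map under $P_v$. Lemma S4 with $k=1$ completes the proof. ∎
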